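\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bun}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
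\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The Almost Well-Tempered Classifier:\\ Sharp Stability of Temperature Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature scaling is known to be the only affine transformation of the logits that never changes a hard prediction. This characterisation asks for exact agreement on all of $\R^K$, where $K$ is the number of classes, so it says nothing about a fitted scaler that changes a small fraction $\eps$ of the predictions. We prove that it is stable. For every exchangeable log-concave distribution of the logits, such a scaler is within $C\eps$ of temperature scaling, in a distance that compares the perturbation of the logits with the average margin. The constant $C$ depends neither on $K$ nor on the distribution, and a matching converse holds near temperature scaling. The predicted probabilities are within $C\eps\log K$ of tempered ones in total variation, after removing a fraction at most $C\eps\log K$ of the classes. The factor $\log K$ is optimal, and so is the order $1/(K\log K)$ of the flip rate beyond which classes must be removed. Finally, without any symmetry, we show that preserving predictions near a compact set of logits forces temperature scaling exactly when the graph of classes that can tie is $2$-connected. This also covers Dirichlet calibration, for which the characterisation holds if and only if $K\geq 3$.
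\end{abstract}

\section{Introduction}

Recalibrating a classifier involves a compromise. A flexible scaler can repair more of the errors in the predicted probabilities, but it can also overturn predictions that were correct \citep{guo2017,zhang2020,rahimi2020}.

\citet[Theorem 5.1]{mattei2026} described one end of this compromise: a linear scaler that preserves the argmax of \emph{every} logit vector is temperature scaling. \citet[Appendix A.2]{kirscher2026} reached the same conclusion in their study of semantic segmentation. Both papers use this fact as a motivation for scalers that are not linear.

The hypothesis, however, is much stronger than what a practitioner needs. The proof of \citet{mattei2026} evaluates the scaler at vectors with exact ties, such as $\mathbf{0}$ and $\bun_K$, which a network essentially never outputs. Moreover, changing one prediction in a thousand is often acceptable. Matrix scaling has about $K^2$ parameters, so one could hope that such a small allowance buys a lot of flexibility when there are many classes. We determine how much it buys. After setting up the problem and reviewing earlier work in Section~\ref{sec:setup}, we make three \textbf{main contributions}:
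\begin{itemize}
\item Section~\ref{sec:stability} contains our main theorem. For exchangeable log-concave logits, a matrix scaler that changes a fraction $\eps$ of the predictions is within $C\eps$ of temperature scaling, with a \emph{universal} constant. The rate and the distance are both optimal, and $\eps=0$ gives back the theorem of \citet{mattei2026}.
\item In Section~\ref{sec:proba}, we pass from logits to probabilities. The sharp bound is then of order $\eps\log K$, and we find the range of $\eps$ in which it holds without exceptional classes.
\item In Section~\ref{sec:graph}, we drop the distributional assumptions and characterise the sets of logits that single out temperature scaling, again with a linear stability bound. This also shows that the known statement about Dirichlet calibration needs the assumption $K\geq3$.
\end{itemize}

\textbf{Notation.} We write $[K]=\{1,\ldots,K\}$, with $K\geq2$, and $\be_1,\ldots,\be_K$ for the canonical basis. The sorted coordinates of $\bz$ are $z_{(1)}\geq\cdots\geq z_{(K)}$, and $\argmax\bz$ is the set of indices attaining the maximum. The symbols $\ind$, $\avg$ and $\TV$ stand for an indicator, a uniform average and the total variation distance. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$.

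\section{What does it mean to almost preserve accuracy?}
\label{sec:setup}

Let $\bz\in\R^K$ be the logits of a pretrained classifier. \emph{Temperature scaling} predicts the distribution $p_\beta=\Softmax(\beta\bz)$, where $\beta>0$. Given $\bW\in\R^{K\times K}$ and $\bb\in\R^K$, \emph{matrix scaling} \citep{guo2017} predicts
\[
\tilde p_{\bW,\bb}=\Softmax(\bu),\qquad \bu=\bW\bz+\bb .
\]
\emph{Dirichlet calibration} \citep{kull2019} uses $\bu=\bW\log\Softmax(\bz)+\bb$ instead, and will only appear in Section~\ref{sec:graph}. The theorem of \citet{mattei2026} states that, if $\argmax(\bW\bz+\bb)=\argmax\bz$ for all $\bz\in\R^K$, then
\begin{equation}
\label{eq:exact}
\bW=\beta\bI_K+\bun_K\ba^T\quad\text{and}\quad\bb=\gamma\bun_K
\end{equation}
for some $\beta>0$, $\ba\in\R^K$ and $\gamma\in\R$. In that case $\tilde p_{\bW,\bb}=p_\beta$.

\subsection{The flip rate}

When the logits are random, the \emph{flip rate} of a scaler is
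\[
\eps=\PP(\argmax\bu\neq\argmax\bz).
\]
It bounds the change in accuracy, and it can be estimated without labels. To learn anything from it, we need an assumption on $\bz$: if the logits are bounded and stay away from the decision boundaries, every small perturbation of the identity has flip rate zero. In Sections~\ref{sec:stability} and~\ref{sec:proba} we use the following class.

\begin{definition}
The logits are \emph{exchangeable log-concave} if $\bz$ has a log-concave density on $\R^K$ that is invariant under permutations of the coordinates.
\end{definition}

Examples include i.i.d.\ Gaussian, logistic, Gumbel, exponential or uniform logits, equicorrelated Gaussians, and the uniform distribution on any permutation-invariant convex body. Neither independence nor a bound on the condition number is required. No symmetry is assumed of the scaler.

\subsection{How to measure the distance to temperature scaling?}

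Fix a triple $\theta=(\beta,\ba,\gamma)$ with $\beta>0$. Any matrix scaler can be written in a unique way as
\begin{equation}
\label{eq:residual}
u_i=\beta\big(z_i+r_i(\bz)\big)+\ba^T\bz+\gamma,\qquad i\in[K],
\end{equation}
where the \emph{residuals} $r_i$ are affine functions. Equation~\eqref{eq:exact} says that they all vanish. We measure the residual of class $i$ on the inputs that are assigned to that class, in units of the average margin:
\begin{equation}
\label{eq:di}
d_i(\theta)=\frac{\E\big[\,|r_i(\bz)|\ \big|\ \argmax\bz=\{i\}\big]}{g},\qquad g=\E[z_{(1)}-z_{(2)}].
\end{equation}
For exchangeable log-concave logits, this is a norm on the $K+1$ coefficients of $r_i$. We compute it for Gaussian logits in Section~\ref{sec:gauss}.

\subsection{Earlier work on recovering scores from decisions}

The decision regions of an affine classifier form a power diagram, also called a Laguerre tessellation \citep{aurenhammer1987}. \citet[Theorem 2]{jagt2026} showed that, under regularity and general position assumptions, such a tessellation determines its generators up to the analogue of \eqref{eq:exact}. In their proof, each boundary determines a difference of two scores up to a factor, and triangles of classes force the factors to agree. We use the same mechanism. Their theorem, like those of \citet{mattei2026} and \citet{kirscher2026}, concerns exact agreement.

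For two classes, approximate agreement is well understood: under an isotropic log-concave distribution, two homogeneous halfspaces disagree with probability at least a constant times their angle \citep{balcan2013}. Lemma~\ref{lem:pair} below is a variant of this fact. For several classes, \citet{diakonikolas2026} relate pairwise errors to pairwise angles under the Gaussian distribution, in order to design learning algorithms whose error guarantees lose factors polynomial in $K$. They also point out that, for a general linear classifier, a small error need not force the pairwise directions to align. We are not aware of an earlier stability theorem for \eqref{eq:exact}.

\section{Scalers that rarely change predictions are close to temperature scaling}
\label{sec:stability}

\subsection{A dimension-free stability theorem}

Our main result compares the flip rate with the quantities \eqref{eq:di}, in both directions.

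\begin{theorem}
\label{th:main}
Let $K\geq2$, let the logits be exchangeable log-concave, and let $(\bW,\bb)$ be any matrix scaler, with flip rate $\eps$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There exists $\theta$ such that
\[
\frac1K\sum_{i=1}^K\min\{1,d_i(\theta)\}\leq C\eps .
\]
\item Conversely, every $\theta$ with $\max_i d_i(\theta)\leq c$ satisfies $\eps\leq\frac CK\sum_{i=1}^K d_i(\theta)$.
\end{enumerate}
In particular, if $\eps\leq c/K$, then $\eps\asymp\inf_\theta\frac1K\sum_{i=1}^K d_i(\theta)$.
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. When $\eps=0$, part (i) yields \eqref{eq:exact}, so the original theorem holds as soon as predictions are preserved almost surely under a single exchangeable log-concave distribution. Part (ii) shows that the bound is of the right order in every direction: \emph{near temperature scaling, the flip rate and the distance to temperature scaling are equal up to universal constants}.

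\textbf{Why the truncation and the size condition?} Starting from the identity and sending one bias to $-\infty$ changes at most a fraction $1/K$ of the predictions. So a single class cannot be charged more than about $1/K$ in (i). In the other direction, take i.i.d.\ standard exponential logits, for which $g=1$, and add $\log K$ to one of them. The average of the $d_i$ is then $(\log K)/K$, while $\eps\geq1/e-1/K$. So (ii) needs a bound on the size of the residuals.

\textbf{Why is there no dependence on $K$?} On the event that $i$ and $j$ are the two leading classes, the problem is binary, and $u_i-u_j$ must be close to a multiple of $z_i-z_j$. These events are disjoint, so their errors add up without loss. The difficulty is that each pair is controlled under its own conditional distribution. Moving from one of these distributions to another can cost a factor $\E[z_{(1)}-z_{(K)}]/g$, which equals $K-1$ for i.i.d.\ uniform logits. We show that, on average, the coefficients involved in this move are smaller by precisely that factor. The proof also identifies the inverse temperature: it can be read from four entries of $\bW$.

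\subsection{Gaussian noise, with or without exchangeability}
\label{sec:gauss}

For Gaussian logits, the theorem becomes a statement about the entries of $\bW$ and $\bb$. It then extends to a signal observed in Gaussian noise, a model that need be neither exchangeable nor log-concave. Let $m_K\asymp\sqrt{\log K}$ be the expected maximum of $K$ independent standard Gaussians.

\begin{corollary}
\label{cor:gauss}
Let $\bz=\bs+\bxi$, where $\bxi\sim\mathcal N(\mathbf 0,\bI_K)$ and $\bs$ is an independent random vector with $\E\bs=\mathbf 0$ and $\E\|\bs\|_2^2=\sigma^2$. Any matrix scaler with flip rate $\eps$ can be written as $\bW=\beta(\bI_K+\mathbf M)+\bun_K\ba^T$ and $\bb=\beta\mathbf a+\gamma\bun_K$, with $\beta>0$ and
\[
\frac1K\sum_{i=1}^K\min\{1,N_i\}\leq Ce^{\sigma^2/2}\eps,\qquad
N_i=|M_{ii}|+\sqrt{\log K}\,\bigg(\Big(\sum_{k\neq i}M_{ik}^2\Big)^{1/2}+|a_i+m_KM_{ii}|\bigg).
\]
When $\bs=\mathbf 0$, we have $N_i\asymp d_i(\theta)$ for every $\theta$.
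\end{corollary}

The proof is in Appendix~\ref{app:gauss}. For instance, $\bs=\mu(\be_y-\bun_K/K)$, with a uniform label $y$, gives a Gaussian mixture with $\sigma^2\leq\mu^2$. The constant then depends only on the separation $\mu$.

One direction is less constrained than the others in the formula for $N_i$. Taking $a_i=-m_KM_{ii}$ stretches the $i$th logit around the typical winning value $m_K$. This has little effect on the winner, but a larger effect on the probabilities of the losing classes. Perturbations of this kind are responsible for the logarithm in the next section.

\section{Are the predicted probabilities close too?}
\label{sec:proba}

For calibration, what matters is the predicted distribution. For a nonempty set $S\subset[K]$, let $\tilde p^{\,S}_{\bW,\bb}$ be the distribution $\tilde p_{\bW,\bb}$ conditioned on the label belonging to $S$.

\begin{theorem}
\label{th:tv}
Let the logits be exchangeable log-concave, and let $(\bW,\bb)$ have flip rate $\eps$. There exist $\beta>0$ and a nonempty set $S\subset[K]$ such that
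\[
\frac{K-|S|}{K}\leq C\eps\log K\qquad\text{and}\qquad\E\,\TV\big(\tilde p^{\,S}_{\bW,\bb},p_\beta\big)\leq C\eps\log K .
\]
In particular, if $\eps\leq c/(K\log K)$, then $S=[K]$ and
\begin{equation}
\label{eq:tv}
\inf_{\beta>0}\E\,\TV(\tilde p_{\bW,\bb},p_\beta)\leq C\eps\log K .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tv}. There is no assumption on the size of $\bW$ or $\bb$, so the bound is uniform over all temperatures. Both logarithms in the last statement are needed, as we show in Appendix~\ref{app:sharp}.

\begin{proposition}
\label{prop:sharp}
Let $K\geq100$, and let the logits be i.i.d.\ standard exponential.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every sufficiently small $\delta>0$ (depending on $K$), some matrix scaler satisfies
\[
\eps\leq C\delta\qquad\text{and}\qquad\inf_{\beta>0}\E\,\TV(\tilde p_{\bW,\bb},p_\beta)\geq\frac{\delta\log K}{64}.
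\]
\item For every $0<t\leq c\log K$, some matrix scaler satisfies
\[
\eps\leq\frac{Ct}{K\log K}\qquad\text{and}\qquad\inf_{\beta>0}\E\,\TV(\tilde p_{\bW,\bb},p_\beta)\geq\frac{e^{t/4}-3}{3K}.
\]
\end{enumerate}
\end{proposition}

By (i), the factor $\log K$ in \eqref{eq:tv} cannot be improved. In (ii), the ratio of the total variation to $\eps\log K$ tends to infinity with $t$. Hence \eqref{eq:tv} fails on every range $\eps\leq t_K/(K\log K)$ with $t_K\to\infty$, and the exceptional classes of Theorem~\ref{th:tv} cannot be dispensed with.

\section{Which sets of logits single out temperature scaling?}
\label{sec:graph}

In many applications, some pairs of classes are never in competition. We now allow for this, at the price of constants that depend on the problem. We also include Dirichlet calibration.

\begin{definition}
The \emph{tie graph} of a compact set $\mathcal S\subset\R^K$ has vertex set $[K]$, and an edge between $i\neq j$ when $\{i,j\}\subset\argmax\bz$ for some $\bz\in\mathcal S$.
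\end{definition}

Recall that a graph with at least three vertices is \emph{$2$-connected} if the deletion of any one vertex leaves a connected graph.

\begin{theorem}
\label{th:graph}
Let $K\geq3$ and let $\mathcal S\subset\R^K$ be compact.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that the tie graph is $2$-connected, and let $U\supset\mathcal S$ be bounded and open. There exist $c_U,C_U>0$ with the following property. Let $\bu$ be given by matrix scaling or by Dirichlet calibration, and let $v$ be the volume of $\{\bz\in U:\argmax\bu\neq\argmax\bz\}$. If $v\leq c_U$, then, for some $\beta>0$,
\[
\max_{i,j}\ \sup_{\bz\in U}\big|u_i-u_j-\beta(z_i-z_j)\big|\leq C_U\,\beta v .
\]
If $v=0$, the scaler is temperature scaling on all of $\R^K$.
\item Suppose that the tie graph is not $2$-connected. Then there is a scaler, which is both a matrix scaler and a Dirichlet calibrator, that preserves the argmax on a neighbourhood of $\mathcal S$ and is not temperature scaling.
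\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:graph}. Thus $K$ decision boundaries arranged in a cycle are enough, out of the $\binom K2$ possible ones. If the logits have a density bounded below by $\kappa>0$ on $U$, then $v\leq\eps/\kappa$. Since the tie graph of $\{\mathbf 0\}$ is complete, \emph{stability is linear in the flip rate for every distribution with a continuous positive density}.

\textbf{What about two classes?} \citet[Corollary 1]{mattei2026} state that an accuracy-preserving Dirichlet calibrator is temperature scaling, and spell out the proof for matrix scaling only. Their theorem does not apply directly, because vectors of log-probabilities do not fill $\R^K$. Theorem~\ref{th:graph} proves the statement for $K\geq3$, but it is false for $K=2$. Indeed, let $\bpi=\Softmax(\bz)$, $\bW=\operatorname{diag}(2,1)$ and $\bb=(\log2,0)$, which is a beta calibration map \citep{kull2017}. Then
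\[
u_1-u_2=\log\frac{2\pi_1^2}{1-\pi_1}
\]
is strictly increasing in $\pi_1$ and vanishes at $\pi_1=1/2$, so the argmax is always preserved. Yet it is not a multiple of $\log(\pi_1/(1-\pi_1))$.

\section{Discussion}

The characterisation of temperature scaling survives when predictions are only preserved most of the time. For exchangeable log-concave logits, it degrades linearly in the flip rate, with no loss in $K$ for the logits and a loss of order $\log K$ for the probabilities.

Our universal constants rely on the symmetry of the distribution, or on a comparison with a symmetric distribution as in Corollary~\ref{cor:gauss}, and we have not tried to optimise them. Two questions remain. The first is to express the constant of Theorem~\ref{th:graph} through a weighted version of the tie graph. The second is whether Dirichlet calibration also enjoys dimension-free stability.

Two practical messages follow from these results:
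\begin{itemize}
\item \emph{When the classes compete symmetrically, tolerating a few flips buys little flexibility.} In the setting of \eqref{eq:tv}, matrix scaling improves on the best temperature by at most $C\eps\log K$, for any loss that is $1$-Lipschitz in total variation.
\item \emph{A linear scaler can have extra freedom when the classes split into groups that do not compete.} If deleting one class disconnects the tie graph, two groups can be given different temperatures without changing any prediction on the data.
\end{itemize}

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Some properties of log-concave logits}
\label{app:tools}

We rely on three classical facts. Let $\nu$ be a measure with a log-concave density on $\R^n$, and let $D$ be a concave function.
\begin{enumerate}[label=(F\arabic*)]
\item The function $t\mapsto\nu(D\geq t)$ is log-concave \citep{prekopa1971}. The measure need not be finite, as one sees by restricting it to large balls.
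\item If $\nu$ is a probability and $D$ is integrable and has no atoms, then $\nu(D>\E D)\geq1/e$. Indeed, with $Q(t)=\nu(D\geq t)$, the variable $Q(D)$ is uniform on $[0,1]$, so (F1) and Jensen's inequality give $-1=\E\log Q(D)\leq\log Q(\E D)$.
\item There is a universal $c_1\in(0,1)$ such that, if $\nu$ is a probability and $\ell\neq0$ is affine, then
\[
\E\exp\big(c_1|\ell|/\E|\ell|\big)\leq2,\qquad\E\ell^2\leq C(\E|\ell|)^2,\qquad\nu\big(|\ell|\geq\tfrac12\E|\ell|\big)\geq c_1 .
\]
The first bound is the standard consequence of Borell's lemma (\citealp{borell1974}; see \citealp{brazitikos2014}, Section 2.4). It implies the second, and the third follows by the Paley--Zygmund inequality.
\end{enumerate}

Now let $\bz$ have an exchangeable log-concave density $\rho$. Almost surely there are no ties, and the ranking of the classes is uniform and independent of the sorted values. For $S\subset[K]$, define
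\[
A_S=\{\bz:z_i>z_k\text{ for all }i\in S,\ k\notin S\},\qquad\|f\|_S=\E\big[|f(\bz)|\ \big|\ A_S\big].
\]
We write $A_i$, $A_{ij}$, $\|f\|_i$ and $\|f\|_{ij}$ when $S$ has one or two elements. The set $A_S$ is convex, so the law of $\bz$ given $A_S$ is log-concave. Let $g_m=\E[z_{(m)}-z_{(m+1)}]$, so that $g_1=g$, and let $R=\E[z_{(1)}-z_{(K)}]$.

For an affine function $\ell$, let $\partial_{st}\ell$ be the coefficient of $z_s$ minus the coefficient of $z_t$. If $\tau_{st}$ exchanges the coordinates $s$ and $t$, then
\begin{equation}
\label{eq:swap}
\ell(\bz)-\ell(\tau_{st}\bz)=(z_s-z_t)\,\partial_{st}\ell .
\end{equation}
The next lemma bounds all these slopes at the scale $1/g$, and typical ones at the smaller scale $1/R$.

\begin{lemma}
\label{lem:slopes}
Let $\ell$ be affine.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $|S|\in\{1,2\}$ and $|S|<K$, then $|\partial_{st}\ell|\leq16e\,\|\ell\|_S/g$ for all $s,t$.
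\item If $K=3$, then $R\leq3g$. If $K\geq4$ and $i\neq j$, then
\[
\avg_{s,t\notin\{i,j\},\ s\neq t}|\partial_{st}\ell|\leq14\,\|\ell\|_{ij}/R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $0\leq x\leq z_i-z_k$, the point $\bz-x(\be_i-\be_k)$ lies on the segment from $\bz$ to $\tau_{ik}\bz$. Hence
\begin{equation}
\label{eq:schur}
\rho\big(\bz-x(\be_i-\be_k)\big)\geq\rho(\bz),
\end{equation}
which is the familiar Schur-concavity of $\rho$ \citep{marshall2011}.

We first compare consecutive gaps. Let $m\leq K-2$ and $x>0$. The translation by $-x(\be_m-\be_{m+1})$ maps
\[
\{z_1>\cdots>z_K,\ z_m-z_{m+1}>2x\}\quad\text{into}\quad\{z_1>\cdots>z_K,\ z_{m+1}-z_{m+2}>x\},
\]
and does not decrease the density there. Thus $\PP(z_{(m+1)}-z_{(m+2)}>x)\geq\PP(z_{(m)}-z_{(m+1)}>2x)$. Integrating over $x$ gives
\begin{equation}
\label{eq:gaps}
g_{m+1}\geq g_m/2 .
\end{equation}
The same bound for $-\bz$ gives $g_m\geq g_{m+1}/2$. In particular, $R=g_1+g_2\leq3g$ when $K=3$.

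For (a), let $D=\min_{i\in S}z_i-\max_{k\notin S}z_k$. This function is concave, $A_S=\{D>0\}$, and $\E[D\mid A_S]=g_{|S|}$. Put $x=g_{|S|}/2\geq g/4$ and $B=\{D>2x\}$. By (F2), $\PP(B)\geq\PP(A_S)/e$. For $i\in S$ and $k\notin S$, the translation $T$ by $-x(\be_i-\be_k)$ maps $B$ into $A_S$, and $\rho\circ T\geq\rho$ on $B$ by \eqref{eq:schur}. Therefore
\[
x\,|\partial_{ik}\ell|\,\PP(B)\leq\int_B\big(|\ell|+|\ell\circ T|\big)\rho\leq2\int_{A_S}|\ell|\rho ,
\]
so $|\partial_{ik}\ell|\leq8e\|\ell\|_S/g$. Two indices that are both in $S$, or both outside $S$, are compared through an index on the other side.

For (b), let $K\geq4$ and condition on $A_{ij}$. Let $s$ and $t$ be the classes ranked third and last. They form a uniform pair of distinct indices outside $\{i,j\}$, independent of the sorted values. Exchanging these two ranks preserves the conditional law. Taking expected absolute values in \eqref{eq:swap}, we find
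\[
\E[z_{(3)}-z_{(K)}]\ \avg_{s,t}|\partial_{st}\ell|\leq2\|\ell\|_{ij}.
\]
Finally, \eqref{eq:gaps} gives $g_1+g_2\leq6g_3$, hence $R\leq7\,\E[z_{(3)}-z_{(K)}]$.
\end{proof}

\section{Proof of Theorem \ref{th:main}(i) (few flips imply small residuals)}
\label{app:lower}

We first attach a temperature to each pair of classes. We then choose a global temperature at random, and show that it works on average.

For $i\neq j$, define
\[
\beta_{ij}=\tfrac12\partial_{ij}(u_i-u_j),\qquad\ell_{ij}=u_i-u_j-\beta_{ij}(z_i-z_j),\qquad
\eps_{ij}=\PP\big((u_i-u_j)(z_i-z_j)\leq0\ \big|\ A_{ij}\big).
\]
Then $\beta_{ij}=\beta_{ji}$, $\ell_{ij}=-\ell_{ji}$ and $\partial_{ij}\ell_{ij}=0$. If $\bz\in A_{ij}$, $z_i>z_j$ and $u_i\leq u_j$, then $\argmax\bz=\{i\}\neq\argmax\bu$. The sets $A_{ij}$ with $i<j$ are equally likely and form a partition up to a null set, so
\begin{equation}
\label{eq:avgeps}
\avg_{i\neq j}\eps_{ij}\leq\eps .
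\end{equation}

\begin{lemma}
\label{lem:pair}
If $\eps_{ij}<c_1/4$, then $\beta_{ij}>0$ and $\|\ell_{ij}\|_{ij}\leq C\eps_{ij}\beta_{ij}g$.
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $A_{ij}$. Write $\ell=\ell_{ij}$ and $X=z_i-z_j$, so that $\E|X|=g$. The map $\tau_{ij}$ preserves the law, fixes $\ell$, and changes the sign of $X$. Hence
\[
2\eps_{ij}=\PP(\beta_{ij}X^2+\ell X\leq0)+\PP(\beta_{ij}X^2-\ell X\leq0)\geq\PP(\beta_{ij}|X|\leq|\ell|).
\]
This forces $\beta_{ij}>0$. We may assume $\ell\neq0$. Put $a=\|\ell\|_{ij}/2$ and $T=2g/c_1$. By (F3) and Markov's inequality, $\PP(|\ell|\geq a,\ |X|\leq T)\geq c_1/2$.

On each line parallel to $\be_i-\be_j$, the function $\ell$ is constant. On such a line, the density is an even log-concave function of $X$, so it is nonincreasing in $|X|$. Consequently,
\[
\PP(|\ell|\geq a,\ |X|\leq\lambda T)\geq\lambda c_1/2\qquad\text{for all }\lambda\in[0,1].
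\]
Taking $\lambda=\min\{1,a/(\beta_{ij}T)\}$ gives $\eps_{ij}\geq\lambda c_1/4$. Thus $\lambda<1$, and $\|\ell\|_{ij}\leq16\eps_{ij}\beta_{ij}g/c_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Suppose that $K=2$. The claim is trivial if $\eps\geq c_1/4$. Otherwise, take $\beta=\beta_{12}$ and $\ba^T\bz+\gamma=u_2-\beta z_2$. Then $r_2=0$ and $\beta r_1=\ell_{12}$, and we conclude by Lemma~\ref{lem:pair}, since $\|\cdot\|_1\leq2\|\cdot\|_{12}$. From now on, $K\geq3$.

\textbf{Step 1: a random choice of $\theta$.} Draw a class $o$ uniformly. Given $o$, draw two independent uniform ordered pairs $(j,h)$ and $(i,k)$, each made of two distinct elements of $[K]\setminus\{o\}$. In the rest of this proof, $\E$ and $\PP$ refer to the random indices. Define
\[
q(i,k)=\partial_{ok}(u_o-u_i)=w_{oo}-w_{ok}-w_{io}+w_{ik}.
\]
Let $\beta=q(j,h)$ if this number is positive, and $\beta=1$ otherwise. Choose $\ba$ and $\gamma$ such that $\ba^T\bz+\gamma=u_o-\beta z_o$. This defines $\theta$ as a function of $(o,j,h)$, and the residuals are
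\begin{equation}
\label{eq:ri}
r_o=0,\qquad\beta r_i=u_i-u_o-\beta(z_i-z_o)=\ell_{io}+(\beta_{oi}-\beta)(z_i-z_o).
\end{equation}
Given $(o,j,h)$, the index $i$ is uniform outside $o$, and $d_o=0$. It is therefore enough to prove that
\begin{equation}
\label{eq:goal}
\E\min\{1,d_i\}\leq C\eps .
\end{equation}

\textbf{Step 2: the temperatures of a triangle agree.} Let $\eta=\eps_{oi}+\eps_{oj}+\eps_{ij}$, with the convention $\eps_{ii}=0$, and let $\mathcal G=\{\eta\leq c_2\}$, where $c_2<c_1/4$ is a small universal constant. The event $\mathcal G$ depends only on $(o,i,j)$. By \eqref{eq:avgeps}, $\E\eta\leq3\eps$ and $\PP(\mathcal G^c)\leq3\eps/c_2$.

Assume that $\mathcal G$ holds. Let $\bar\beta$ be the largest of $\beta_{oi}$, $\beta_{oj}$ and $\beta_{ij}$, the last being omitted when $i=j$. Lemmas~\ref{lem:slopes}(a) and~\ref{lem:pair} give $\bar\beta>0$ and
\begin{equation}
\label{eq:slopes}
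|\partial_{st}\ell_{mn}|\leq C\eta\bar\beta\qquad\text{for all distinct }m,n\in\{o,i,j\}\text{ and all }s,t.
\end{equation}
If $i\neq j$, the scores cancel around the triangle:
\[
\ell_{oi}+\ell_{ij}+\ell_{jo}=(\beta_{oj}-\beta_{oi})z_o+(\beta_{oi}-\beta_{ij})z_i+(\beta_{ij}-\beta_{oj})z_j .
\]
The three coefficients sum to zero, and by \eqref{eq:slopes} they differ by at most $C\eta\bar\beta$. So each is at most $C\eta\bar\beta$ in absolute value. Moreover, $q(i,k)=\beta_{oi}+\partial_{ok}\ell_{oi}$ and $q(j,h)=\beta_{oj}+\partial_{oh}\ell_{oj}$. Hence, whether or not $i=j$, all these numbers are within $C\eta\bar\beta$ of $\bar\beta$. If $c_2$ is small enough, it follows that, on $\mathcal G$, we have $\beta=q(j,h)$ and
\begin{equation}
\label{eq:agree}
0<x\leq2\beta\quad\text{and}\quad|x-\beta|\leq C\eta\beta\qquad\text{for all }x\in\{\beta_{oi},\beta_{oj},\beta_{ij},q(i,k)\}.
\end{equation}
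Since $\|z_i-z_o\|_{io}=g$, Equation~\eqref{eq:ri} and Lemma~\ref{lem:pair} then give $\|r_i\|_{io}\leq C\eta g$ on $\mathcal G$.

\textbf{Step 3: changing the conditioning event.} Let $f$ be affine and let $s\notin\{o,i\}$. The map $\tau_{os}$ sends $A_{is}$ onto $A_{io}$, so \eqref{eq:swap} yields $\|f\|_{is}\leq\|f\|_{io}+R|\partial_{os}f|$. The set $A_i$ has mass $1/K$, and is covered, up to a null set, by the sets $A_{is}$ with $s\neq i$, each of mass $2/(K(K-1))$. Thus
\[
\|f\|_i\leq2\avg_{s\neq i}\|f\|_{is}\leq2\|f\|_{io}+2R\avg_{s\notin\{o,i\}}|\partial_{os}f| .
\]
We apply this to $f=r_i$, for which $\beta\,\partial_{os}r_i=\beta-q(i,s)$ by \eqref{eq:ri}. Given $(o,j,h,i)$, the index $k$ is uniform outside $\{o,i\}$. Together with Step 2, this shows that
\begin{equation}
\label{eq:reduction}
\E\min\{1,d_i\}\leq C\eps+\frac{2R}{g}\,\E\bigg[\ind_{\mathcal G}\frac{|q(i,k)-q(j,h)|}{\beta}\bigg].
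\end{equation}
If $K=3$, then $R\leq3g$, and \eqref{eq:goal} follows from \eqref{eq:agree}.

\textbf{Step 4: recovering the factor $g/R$.} Let $K\geq4$, and draw one more index $l$, uniformly outside $\{o,i,j\}$. Passing through $q(i,l)$ and $q(j,l)$, we obtain
\[
q(i,k)-q(j,h)=\partial_{lk}(u_o-u_i)+\partial_{ol}(u_j-u_i)+\partial_{hl}(u_o-u_j).
\]
Each term has the form $\partial_{st}(u_m-u_n)$, with $m,n\in\{o,i,j\}$ and $\{s,t\}\cap\{m,n\}=\emptyset$. Fix one of the three terms. It vanishes if $s=t$ or $m=n$. Otherwise, it equals $\partial_{st}\ell_{mn}$, and on $\mathcal G$ we have $\eps_{mn}\leq c_2$ and $\beta\geq\beta_{mn}/2>0$.

The joint law of the six indices is invariant under relabelling of the classes. So, given that its entries are distinct, $(m,n,s,t)$ is uniform among quadruples of distinct classes. Lemmas~\ref{lem:slopes}(b) and~\ref{lem:pair}, followed by \eqref{eq:avgeps}, give
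\[
\E\bigg[\ind_{\mathcal G}\frac{|\partial_{st}(u_m-u_n)|}{\beta}\bigg]
\leq\frac1{K(K-1)}\sum_{\substack{m\neq n\\ \eps_{mn}\leq c_2}}\frac{2}{\beta_{mn}}\cdot\frac{14\|\ell_{mn}\|_{mn}}{R}
\leq\frac{Cg}{R}\,\eps .
\]
Summing the three terms and inserting the result in \eqref{eq:reduction} proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{th:main}(ii) (small residuals imply few flips)}
\label{app:upper}

We prove a slightly more general statement, which will be used again in Appendix~\ref{app:tv}.

\begin{lemma}
\label{lem:upper}
Let $\mathbf v$ have a log-concave density on $\R^n$. Let $\bzeta\in\R^K$ be its image under a surjective affine map, and assume that $\bzeta$ is exchangeable. Let $f_1,\ldots,f_K$ be affine functions of $\mathbf v$, and put
\[
D_i=\zeta_i-\max_{k\neq i}\zeta_k,\qquad m=\E[D_i\mid D_i>0],\qquad\delta_i=\E\big[|f_i|\ \big|\ D_i>0\big]/m .
\]
If $\max_i\delta_i\leq c_1/28$, then $\PP\big(\argmax(\bzeta+\mathbf f)\neq\argmax\bzeta\big)\leq\frac CK\sum_i\delta_i$.
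\end{lemma}

\begin{proof}
The vector $\bzeta$ has a density. So each $D_i$ is a concave function of $\mathbf v$ without atoms, and $\PP(D_i>0)=1/K$.

Suppose that $\argmax\bzeta=\{i\}$ and that the prediction changes. Then $\zeta_i-\zeta_j\leq|f_i|+|f_j|$ for some $j\neq i$. Since $0<D_i\leq\zeta_i-\zeta_j=|D_j|$, either $|D_i|\leq2|f_i|$ or $|D_j|\leq2|f_j|$. It is thus enough to fix $i$, write $D=D_i$, $f=2f_i$ and $\delta=2\delta_i$, and prove that
\begin{equation}
\label{eq:layer}
K\,\PP(|D|\leq|f|)\leq C\delta .
\end{equation}
This is clear if $\delta=0$. Otherwise, let $\lambda=c_1/(\delta m)\geq14/m$ and
\[
H(t)=K\,\E\big[e^{\lambda f}\,\ind\{D\geq t\}\big].
\]
Tilting by $e^{\lambda f}$ preserves log-concavity, so $H$ is nonincreasing and log-concave by (F1). By (F3), $H(0)\leq2$ and $\E[e^{-\lambda f}\mid D>0]\leq2$. By (F2) and the Cauchy--Schwarz inequality,
\[
e^{-2}\leq\PP(D\geq m\mid D>0)^2\leq2H(m).
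\]
Log-concavity then shows that $H$ is finite everywhere and locally Lipschitz on $(-\infty,m)$. It also shows that, for almost every $t\leq m/2$,
\[
-(\log H)'(t)\leq\frac{\log H(m/2)-\log H(m)}{m/2}\leq\frac{2\log(4e^2)}{m}\leq\frac7m .
\]
Hence $H(t)\leq2e^{7|t|/m}$ and $-H'(t)\leq(14/m)e^{7|t|/m}$ on this range. Since $\ind\{|D|\leq f\}\leq e^{\lambda(f-|D|)}$, we get
\[
K\,\PP\big(|D|\leq f,\ D\leq m/2\big)\leq\int_{-\infty}^{m/2}e^{-\lambda|t|}\big(-H'(t)\big)\,dt\leq\frac{14}m\cdot\frac2{\lambda-7/m}\leq\frac{56\,\delta}{c_1}.
\]
The same bound holds with $-f$ in place of $f$. Finally, Markov's inequality, conditionally on $D>0$, gives $K\,\PP(m/2<D\leq|f|)\leq2\delta$. Adding the three bounds proves \eqref{eq:layer}.
\end{proof}

Part (ii) of Theorem~\ref{th:main} is the case $\mathbf v=\bzeta=\bz$ and $f_i=r_i$, for which $m=g$ and $\delta_i=d_i$.

For the last statement of the theorem, suppose that $K\eps$ is below a small enough universal constant. Each term of the sum in (i) is then smaller than one, so $\inf_\theta\avg_id_i\leq C\eps$. Conversely, consider any $\theta$. If $\max_id_i\leq c_1/28$, then $\avg_id_i\geq\eps/C$ by (ii). If not, then $\avg_id_i>c_1/(28K)\geq\eps$. \qed

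\section{Proof of Corollary \ref{cor:gauss} (Gaussian noise)}
\label{app:gauss}

Let $\varphi_K$ be the standard Gaussian density on $\R^K$. By Jensen's inequality, the density of $\bs+\bxi$ at a point $\mathbf x$ is
\[
\varphi_K(\mathbf x)\,\E\exp\big(\bs^T\mathbf x-\|\bs\|_2^2/2\big)\geq e^{-\sigma^2/2}\varphi_K(\mathbf x).
\]
So the flip rate under $\mathcal N(\mathbf 0,\bI_K)$ is at most $e^{\sigma^2/2}\eps$. By Theorem~\ref{th:main}, it remains to prove that $d_i\asymp N_i$ when $\bz\sim\mathcal N(\mathbf 0,\bI_K)$.

\textbf{The margin.} Let $\Phi$ be the standard Gaussian distribution function. We have
\[
g=\int_\R\PP(z_{(2)}\leq t<z_{(1)})\,dt=\int_\R K(1-\Phi)\Phi^{K-1}.
\]
The negative half-line contributes at most $CK2^{-K}$. On the positive half-line, $(1-\Phi(t))/\Phi'(t)\asymp1/(1+t)$, so the contribution is of order $\E[\ind\{z_{(1)}>0\}/(1+z_{(1)})]$. The maximum has mean $m_K\asymp\sqrt{\log K}$, has variance at most one by the Gaussian Poincar\'e inequality, and is positive with probability at least $3/4$. Chebyshev's inequality therefore gives $g\asymp1/\sqrt{\log K}$.

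As in \citet{boucheron2012}, the Efron--Stein inequality gives $\Var(z_{(1)})\leq\E(z_{(1)}-z_{(2)})^2$. This is at most $Cg^2$, by (F3) applied to $z_1-z_2$ given $A_{12}$. Hence $\|z_i-m_K\|_i\leq Cg$.

\textbf{The residual.} Let $\omega=(\sum_{k\neq i}M_{ik}^2)^{1/2}$, and write
\begin{equation}
\label{eq:threeterms}
r_i=Y+M_{ii}(z_i-m_K)+(a_i+m_KM_{ii}),\qquad Y=\sum_{k\neq i}M_{ik}z_k .
\end{equation}
Given $A_i$, the vector $(z_k)_{k\neq i}$ is exchangeable, and its second moment matrix has trace at most $K$. Its eigenvalue along $\bun_{K-1}$ is $\E(\sum_kz_k-z_{(1)})^2/(K-1)\leq4K/(K-1)\leq8$. For $K\geq3$, the other eigenvalue has multiplicity $K-2$, so it is at most $K/(K-2)\leq3$. Hence $\|Y\|_i\leq\sqrt8\,\omega$, and \eqref{eq:threeterms} gives $d_i\leq CN_i$.

Conversely, given $A_i$ and $z_i=t\geq0$, the other coordinates are independent and have densities bounded by one, hence variances at least $1/12$. Since $\PP(z_{(1)}\geq0)\geq3/4$, we get $\E[r_i^2\mid A_i]\geq\omega^2/16$, and so $\omega\leq C\|r_i\|_i$ by (F3). For any $k\neq i$, Lemma~\ref{lem:slopes}(a) then yields $g|M_{ii}|\leq g|\partial_{ik}r_i|+g\omega\leq C\|r_i\|_i$. The constant term in \eqref{eq:threeterms} is now at most $C\|r_i\|_i$ in absolute value, by the triangle inequality. This proves $N_i\leq Cd_i$. \qed

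\section{Proof of Theorem \ref{th:tv} (closeness of the probabilities)}
\label{app:tv}

The plan is to represent both softmax distributions as hard predictions with shared noise, and to apply Lemma~\ref{lem:upper}.

Take $\theta$ from Theorem~\ref{th:main}(i), and write $\bpi=\Softmax(\beta\bz)$. Let $\bxi$ have i.i.d.\ standard Gumbel coordinates, independent of $\bz$. The Gumbel-max identity (see e.g.\ \citealp{maddison2014}) says that the maximiser of $\mathbf x+\bxi$ has law $\Softmax(\mathbf x)$, for any fixed $\mathbf x$. The vector $\mathbf v=(\bz,\bxi)$ has a log-concave density, and $\bzeta=\beta\bz+\bxi$ is exchangeable. Define $D_i$ and $m$ as in Lemma~\ref{lem:upper}.

\textbf{The noisy margin.} By the Gumbel-max identity,
\[
\PP(D_i>t\mid\bz)=\frac{\pi_ie^{-t}}{\pi_ie^{-t}+1-\pi_i}.
\]
Integrating over $t>0$ and summing over $i$ gives $m=-\E\sum_k\log(1-\pi_k)$. We have $-\log(1-\pi_k)\geq\pi_k$ and $1-\pi_{(1)}\leq Ke^{-\beta(z_{(1)}-z_{(2)})}$. Therefore
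\begin{equation}
\label{eq:m}
m\geq1\qquad\text{and}\qquad m\geq\beta g-\log K .
\end{equation}

\textbf{The noisy residual.} We have $\E[|r_i|\mid D_i>0]=K\E[\pi_i|r_i|]$. On $A_k$, Equation~\eqref{eq:swap} and Lemma~\ref{lem:slopes}(a) give
\[
|r_i(\bz)|\leq|r_i(\tau_{ik}\bz)|+Cd_i\,(z_{(1)}-z_i).
\]
By exchangeability, $\E[\ind_{A_k}\pi_i|r_i(\tau_{ik}\bz)|]=\E[\ind_{A_i}\pi_k|r_i(\bz)|]$, and these terms sum over $k$ to $\|r_i\|_i/K=d_ig/K$. Since $\beta(z_{(1)}-z_k)\leq-\log\pi_k$, we also have
\[
K\beta\,\E\big[\pi_i(z_{(1)}-z_i)\big]=\E\sum_k\pi_k\,\beta(z_{(1)}-z_k)\leq-\E\sum_k\pi_k\log\pi_k\leq\log K .
\]
Combining these bounds with \eqref{eq:m}, we obtain
\begin{equation}
\label{eq:delta}
\frac{\E\big[\beta|r_i|\ \big|\ D_i>0\big]}{m}\leq d_i\,\frac{\beta g+C\log K}{m}\leq Cd_i\log K .
\end{equation}

\textbf{Conclusion.} Let $S=\{i:d_i\log K\leq c_3\}$, where $c_3\leq\log2$ is a small universal constant. By Theorem~\ref{th:main}(i),
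\[
\frac{|S^c|}{K}\leq C\eps\log K\qquad\text{and}\qquad\frac1K\sum_{i\in S}d_i\leq C\eps .
\]
If $S$ is empty, then $C\eps\log K\geq1$, and the theorem holds trivially with $[K]$ in place of $S$. Otherwise, let $f_i=\beta r_i\,\ind\{i\in S\}$ and $p'=\Softmax(\beta\bz+\mathbf f)$. By \eqref{eq:delta}, Lemma~\ref{lem:upper} applies if $c_3$ is small enough. Given $\bz$, the maximisers of $\bzeta+\mathbf f$ and $\bzeta$ form a coupling of $p'$ and $p_\beta$, so
\[
\E\,\TV(p',p_\beta)\leq\PP\big(\argmax(\bzeta+\mathbf f)\neq\argmax\bzeta\big)\leq C\eps\log K .
\]
By \eqref{eq:residual}, conditioning $p'$ on $S$ gives exactly $\tilde p^{\,S}_{\bW,\bb}$. Hence
\[
\TV\big(\tilde p^{\,S}_{\bW,\bb},p'\big)=p'(S^c)\leq p_\beta(S^c)+\TV(p',p_\beta).
\]
By exchangeability, $\E\,p_\beta(S^c)=|S^c|/K$, and the triangle inequality gives the first statement. If $\eps\leq c/(K\log K)$, then $|S^c|<1$, which gives the second. \qed

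\section{Proof of Proposition \ref{prop:sharp} (optimality of the logarithms)}
\label{app:sharp}

Write $L=\log K$. For exponential logits, $g=1$, and $z_{(1)}$ is distributed as $\sum_{k=1}^KX_k/k$ with i.i.d.\ standard exponential $X_k$. Its mean lies in $[L,L+1]$ and its variance is at most $2$, so $\E|z_{(1)}-L|\leq3$. For $J\subset[K]$ and $0\leq\delta\leq c$, consider the matrix scaler
\[
u_i=\tfrac14\big(z_i+\delta(L-z_i)\,\ind\{i\in J\}\big).
\]
With $\theta=(1/4,\mathbf 0,0)$, we have $d_i\leq3\delta\,\ind\{i\in J\}$. Theorem~\ref{th:main}(ii) gives $\eps\leq C\delta|J|/K$.

Let $F(\delta)=\E\,\tilde p_{\bW,\bb}(J)$. By exchangeability, $\E\,p_\beta(J)=|J|/K=F(0)$ for every $\beta$. Therefore
\[
\inf_{\beta>0}\E\,\TV(\tilde p_{\bW,\bb},p_\beta)\geq F(\delta)-F(0).
\]

For (i), take $|J|=\lfloor K/2\rfloor$ and let $\bpi=\Softmax(\bz/4)$. Differentiating under the expectation and using exchangeability,
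\[
F'(0)=\frac14\,\E\sum_{i\in J,\ j\notin J}\pi_i\pi_j(L-z_i)=\frac{|J|(K-|J|)}{4K(K-1)}\ \E\sum_{i=1}^K\pi_i(1-\pi_i)(L-z_i).
\]
The prefactor is at least $1/16$. The logits are nonnegative, so $\pi_i\leq e^{z_i/4}/K$. It follows that $\E\sum_i\pi_i^2\leq2/K$ and $\E\sum_i\pi_iz_i\leq16/9$. The last expectation in the display is thus at least $(1-2/K)L-16/9$, which exceeds $L/2$ for $K\geq100$. So $F'(0)\geq L/32$, and (i) follows.

For (ii), take $J=\{1\}$ and $\delta=t/L\leq1$. Then $u_1\geq t/4$. By Jensen's inequality and $\E e^{z_j/4}=4/3$,
\[
F(\delta)\geq\E\,\frac{e^{t/4}}{e^{t/4}+\sum_{j\geq2}e^{z_j/4}}\geq\frac{e^{t/4}}{e^{t/4}+\frac43(K-1)}\geq\frac{e^{t/4}}{3K},
\]
where we used $e^{t/4}\leq K$. Subtracting $F(0)=1/K$ concludes the proof. \qed

\section{Proof of Theorem \ref{th:graph} (characterisation by the tie graph)}
\label{app:graph}

\textbf{The $2$-connected case.} Let $\Lambda(\bz)=\log\sum_ke^{z_k}$, and let $V$ be the span of the functions $1,z_1,\ldots,z_K,\Lambda$. Since $\log\Softmax(\bz)=\bz-\Lambda(\bz)\bun_K$, each $u_i$ belongs to $V$ for both kinds of scaler. The elements of $V$ are analytic, so $\|f\|=\sup_U|f|$ is a norm on $V$. In this proof, constants may depend on $U$, $\mathcal S$ and $K$.

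Fix an edge $\{i,j\}$, and let $X=z_i-z_j$ and $P=\{X=0\}$. Adding a small positive multiple of $\be_i+\be_j$ to a point of $\mathcal S$ where $i$ and $j$ are both maximal gives a point of $U\cap A_{ij}\cap P$. So $U\cap A_{ij}$ contains a closed ball $B$ centred on $P$. Let $B_0$ be the concentric ball with half the radius.

Suppose that $f\in V$ vanishes on $B_0\cap P$. As $K\geq3$, there is an index $k\notin\{i,j\}$. The direction $\be_k$ is parallel to $P$, and $\partial^2\Lambda/\partial z_k^2>0$. Hence the coefficient of $\Lambda$ in $f$ is zero. So $f$ is affine, and therefore a multiple of $X$.

Choose a complement $V=\R X\oplus V'$. We have just shown that $\max_{B_0\cap P}|\ell|$ is a norm on $V'$. In finite dimension, this norm is equivalent to $\|\ell\|$, and it also bounds the Lipschitz constant of $\ell$ on $B$ up to a constant. Consequently, there is a $\lambda>0$ with the following property: for every nonzero $\ell\in V'$, there is a ball $B_\ell\subset B$ of radius $\lambda$, centred on $P$, on which $\ell$ has constant sign and $|\ell|\geq\lambda\|\ell\|$.

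Now decompose $u_i-u_j=\beta_{ij}X+\ell_{ij}$ with $\ell_{ij}\in V'$ (this replaces the notation of Appendix~\ref{app:lower}), and set $\beta_{ji}=\beta_{ij}$ and $\ell_{ji}=-\ell_{ij}$. The prediction changes at every point of $B\setminus P$ where $(u_i-u_j)X\leq0$. If $\ell_{ij}\neq0$, these points include
\[
\big\{\bz\in B_{\ell_{ij}}:\ X\ell_{ij}<0,\ \ \beta_{ij}|X|\leq\lambda\|\ell_{ij}\|\big\}.
\]
This set is a half-ball if $\beta_{ij}\leq0$, and otherwise it is the part of a half-ball that lies in a slab along its flat face. If $\ell_{ij}=0$ and $\beta_{ij}\leq0$, the prediction changes on all of $B\setminus P$. So, for some $\kappa>0$, we have $v\geq\kappa$ when $\beta_{ij}\leq0$, and $v\geq\kappa\min\{1,\|\ell_{ij}\|/\beta_{ij}\}$ when $\beta_{ij}>0$.

There are finitely many edges, so we can use the same $\kappa$ for all of them. Assume that $v\leq\kappa/2$, and let $\beta$ be the largest $\beta_{ij}$ over the edges. Then $\beta>0$, and $\|\ell_{ij}\|\leq\beta v/\kappa$ for every edge.

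Sum the functions $\ell_{ij}$ along an oriented simple cycle. The scores $u_i$ cancel, and we are left with a linear function of norm at most $K\beta v/\kappa$. Its coefficient at each vertex of the cycle is the difference of the numbers $\beta_{ij}$ on the two adjacent edges. By equivalence of norms, these differences are at most $C_U\beta v$ in absolute value. In a $2$-connected graph, any two edges lie on a common simple cycle. Increasing $C_U$ as needed, we get $|\beta_{ij}-\beta|\leq C_U\beta v$, and hence
\[
\|u_i-u_j-\beta(z_i-z_j)\|\leq C_U\beta v,
\]
for every edge. Summing along paths extends this bound to all pairs. If $v=0$, these functions vanish on $U$, hence on $\R^K$, and $\Softmax(\bu)=p_\beta$.

\textbf{The other case.} If the graph is not $2$-connected, there is a partition $[K]=\{o\}\cup I\cup J$, with $I$ and $J$ nonempty and no edge between them. For $\delta>0$, let
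\[
u_i=z_i+\delta(z_i-z_o)\,\ind\{i\in I\}.
\]
This scaler has $\bW\bun_K=\bun_K$, so matrix scaling and Dirichlet calibration give the same predictions. It is not temperature scaling, because $u_i-u_o$ equals $(1+\delta)(z_i-z_o)$ for $i\in I$ and $z_i-z_o$ for $i\in J$.

Let $\psi_I=\max_{i\in I}z_i-z_o$ and $\psi_J=\max_{j\in J}z_j-z_o$. The scaler preserves the order within $I\cup\{o\}$ and within $J\cup\{o\}$, and it replaces $(\psi_I,\psi_J)$ by $((1+\delta)\psi_I,\psi_J)$. So the argmax can change only on the closed set
\[
\mathcal F_\delta=\{0\leq\psi_I\leq\psi_J\leq(1+\delta)\psi_I\}.
\]
As $\delta$ decreases to zero, these sets decrease to $\{\psi_I=\psi_J\geq0\}$. At a point of this limit, a class of $I$ and a class of $J$ are both maximal, so the limit does not meet $\mathcal S$. By compactness, $\mathcal F_\delta\cap\mathcal S=\emptyset$ for some $\delta>0$. The complement of $\mathcal F_\delta$ is the required neighbourhood. \qed

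\end{document}
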